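# Representative Action Selection from Few Solved Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many environments must be solved to select representative actions for a family of bandits or Markov decision processes (MDPs). The epsilon net algorithm of Zhou and Mannor computes the whole optimal Q-function of each sampled environment and keeps only its maximizers. It therefore solves at least $k$ environments to collect $k$ actions.

We show that the discarded values reduce this cost exponentially when the Q-functions form a Gaussian process with unknown mean and covariance. From $O(\epsilon^{-2}\log(2/\epsilon)\log k)$ solved environments, one can select $k$ actions per state whose expected regret exceeds that of the best $k$ actions by at most $\epsilon$ times the Gaussian width. This count is independent of the dimension and of the numbers of states and actions, and $\Omega(\epsilon^{-2}\log k)$ environments are necessary.

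We also determine the exact trade-off between solved environments and retained actions. In bandits, $K$ environments and $N$ actions can replace $M$ rounds of the epsilon net algorithm up to the threshold $\log M\sim\frac K2(1-N^{-2/K})$, and no further. For sub-Gaussian processes, $\Omega(k)$ environments remain necessary.

## 1 Introduction

Reinforcement learning over a very large action space becomes easier once the space is replaced by a small subset that serves a whole family of environments. Zhou, Kozdoba and Mannor [1] proposed a way to find such a subset for bandits, and Zhou and Mannor [2] extended it to MDPs: sample an environment, solve it, store the optimal action at each state, and repeat. The expensive step is solving, since it involves the full action space. Yet almost everything this step produces is then thrown away.

For intuition, consider a hospital that can test every available treatment on only a few tissue samples. Recording the best treatment for each sample gives a shortlist no longer than the number of samples. The complete results also show which treatments vary most and which vary together. They may therefore identify useful treatments that won none of the tests.

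This paper asks: **if the whole Q-function of each solved environment is kept, how many environments must be solved?** In the Gaussian model of [2], the answer is logarithmic in the number of actions to be selected. The difficulty is overfitting. With few samples and an unlimited supply of actions, many useless actions look valuable, and the covariance cannot be estimated in operator norm.

**Contributions.**

- **Competing with the Best Action Set:** A plug-in rule selects $k$ actions with excess regret of order $\sqrt{\log k/K}$ relative to the Gaussian width, up to a factor $\sqrt{\log(e+K/\log k)}$ (Theorem 3.1). This is optimal up to that factor (Theorem 5.1). The proof rests on a new additive form of the Sudakov–Fernique inequality.
- **An Exact Trade-off:** A second rule recombines the solved Q-functions at random and needs no subset optimization. For the worst-state regret of [2], it matches the epsilon net algorithm run on exponentially more environments (Theorem 4.1). Its exponent is optimal among all rules for bandits, and among rules that work state by state for MDPs (Theorem 4.2).
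- **Gaussian versus Sub-Gaussian:** The bounds of [2] for these two models differ only in constants. The numbers of environments they require differ exponentially (Theorem 5.2).

**Organization.** Section 2 defines the model. Section 3 compares with the best action set, and Section 4 with the epsilon net algorithm. Section 5 gives the examples behind the lower bounds. The appendix proves the two main lemmas.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\bar\Phi$ for the standard normal tail, and $G(\mathcal S):=\mathbb E\sup_{v\in\mathcal S}\langle v,g\rangle$, with $g\sim\mathcal N(0,I_n)$, for the Gaussian width. Let
$$I(y):=y-1-\log y .$$
Unless stated otherwise, $C,c>0$ are absolute constants.

### 1.1 Related Work

**Action and Portfolio Selection.** The bounds in [1,2] need the samples to visit every important cluster of a partition. Solution portfolios are studied in [3]. Distribution-free guarantees for learning a portfolio, such as [4], use a number of samples polynomial in its size and in the dimension. Plugging in an empirical mean and covariance is the Gaussian multiplier bootstrap [5], and it is used for Bayesian optimization in [6]. Our contribution is a guarantee that is uniform over all $k$-subsets of an arbitrarily large action space.

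**Gaussian Comparison.** The Johnson–Lindenstrauss lemma and the Sudakov–Fernique inequality [7] show that $O(\epsilon^{-2}\log|\mathcal X\times\mathcal A_{\rm full}|)$ environments suffice, which is unbounded in our setting. Chatterjee's error bound [8], combined with the matrix deviation inequality [9], gives $O(\epsilon^{-4}\log^2k)$. Lemma 3.2 starts from the interpolation used in [8]. It then applies a Littlewood–Paley decomposition [10] along the resolvents of a Markov chain, a device related to Ball's Markov cotype [11].

**Sampling by Random Subspaces.** Klartag and Regev [12] show that a random half-dimensional subspace of $\mathbb R^n$ accurately samples any subset of the sphere of measure at least $e^{-cn^{1/3}}$. Neeman's extension of Borell's theorem [13] implies that half-spaces are the hardest sets to hit by unit-norm combinations of Gaussian vectors, provided the weight vectors have nonnegative inner products. Lemma 4.1 has no sign condition and bounds the fraction of weights that hit. Its proof follows the Brownian approach to hypercontractivity [14], with an exponent that changes along the path. Sample amplification [15] asks for closeness in total variation, where the possible gain shrinks with the dimension.

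## 2 Preliminaries: Gaussian Families

Let $\mathcal X$ and the action sets $\mathcal A_{\rm full}(x)$ be finite but arbitrarily large. In a **Gaussian family**, the optimal Q-function of environment $\theta$ is
$$Q_\theta(x,a)=m(x,a)+\langle\phi(x,a),\theta\rangle,\qquad \theta\sim\mathcal N(0,I_n).$$
Every Gaussian process on the state-action pairs has this form. Each is realized by MDPs: fix a transition kernel $P$ and a discount $\gamma<1$, and take the reward $Q_\theta-\gamma P\max_aQ_\theta(\cdot,a)$. Bandits are the case $|\mathcal X|=1$.

As in [2], nonempty subsets $\mathcal A(x)\subseteq\mathcal A_{\rm full}(x)$ incur
$$\operatorname{Regret}_{\mathcal A}(x):=\max_{a\in\mathcal A_{\rm full}(x)}Q_\theta(x,a)-\max_{a\in\mathcal A(x)}Q_\theta(x,a).$$
We measure the scale of the family by
$$W:=G(\mathcal Z),\qquad \mathcal Z:=\{\phi(x,a)-\phi(x,a'):x\in\mathcal X,\ a,a'\in\mathcal A_{\rm full}(x)\}.$$

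**Definition 2.1 (Selection Rule).** A rule observes the tables $Q_i:=Q_{\theta_i}$ of $K$ independent environments and returns $\mathcal A$, possibly using independent randomness. It is not given $m$, $\phi$ or the $\theta_i$. It has **budget** $k$ if $|\mathcal A(x)|\le k$ for all $x$. It is **statewise** if $\mathcal A(x)$ uses only the observations $Q_1(x,\cdot),\dots,Q_K(x,\cdot)$.

The **epsilon net algorithm** [2] collects the maximizer of each sampled table at each state, with ties broken by a fixed order. It is statewise, as are both algorithms below.

## 3 Bounds Against the Best Action Set

Write $U_x(A):=\mathbb E_\theta\max_{a\in A}Q_\theta(x,a)$. The **excess regret** of a selection is
$$\operatorname{Excess}_k(\mathcal A):=\max_{x\in\mathcal X}\Big[\max_{1\le|A|\le k}U_x(A)-U_x(\mathcal A(x))\Big].$$
At every state, the expected regret of $\mathcal A$ is within this amount of the best that $k$ actions achieve when the family is known.

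**Algorithm 1: Plug-in Selection**

1. Let $\bar Q:=\frac1K\sum_iQ_i$ and $\hat Q_\xi:=\bar Q+(K-1)^{-1/2}\sum_i\xi_i(Q_i-\bar Q)$, where $\xi\sim\mathcal N(0,I_K)$.
2. At each state, return a set of at most $k$ actions maximizing $\hat U_x(A):=\mathbb E_\xi\max_{a\in A}\hat Q_\xi(x,a)$.

**Theorem 3.1.** For every Gaussian family and all $k,K\ge2$, the output of Algorithm 1 satisfies
$$\mathbb E\operatorname{Excess}_k(\mathcal A)\le C\,W\sqrt{\frac{\log k}{K}\,\log\Big(e+\frac{K}{\log k}\Big)}.$$

Thus $K=O(\epsilon^{-2}\log(2/\epsilon)\log k)$ gives excess regret $\epsilon W$, for $\epsilon\in(0,1)$. We do not claim that Step 2 is computationally easy. The proof controls all subsets at once, so an approximate maximizer adds only its optimization error.

The proof uses one known result and one new comparison inequality.

**Lemma 3.1 (Matrix Deviation Inequality [9], [7, Theorem 9.1.1]).** Let $\Gamma$ be a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $T\subset\mathbb R^n$ be bounded and symmetric. Then
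$$\mathbb E\sup_{v\in T}\big|\|\Gamma v\|-\|v\|\big|\le C\,G(T)/\sqrt d .$$

**Lemma 3.2 (Additive Comparison).** Let $k\ge2$, $a_1,\dots,a_k\in\mathbb R^n$ and $m_1,\dots,m_k\in\mathbb R$. Let $\Gamma$ be a linear map, let $g,\xi$ be standard Gaussian vectors, and let $\zeta,W>0$. Suppose that $\mathbb E\max_i\langle a_i,g\rangle\le W$ and
$$\big|\|\Gamma v\|-\|v\|\big|\le\zeta\qquad\text{for all }v\in\operatorname{conv}\{a_i-a_j:i,j\le k\}.$$
Then
$$\Big|\mathbb E\max_i\big(m_i+\langle\Gamma a_i,\xi\rangle\big)-\mathbb E\max_i\big(m_i+\langle a_i,g\rangle\big)\Big|\le25\,\zeta\sqrt{\log k}\,\sqrt{1+\log\Big(1+\frac{W}{\zeta\sqrt{\log k}}\Big)}.$$

The bound in [8] uses only pairwise distances and scales as $\sqrt\zeta$. Control on the convex hull makes the error nearly linear in $\zeta$. This control costs nothing, because taking a convex hull does not change the Gaussian width. We prove the lemma in Appendix A.1.

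*Proof of Theorem 3.1.* We may assume $W>0$. Let $\bar\theta$ be the sample mean of the $\theta_i$. Their sample covariance is $\Gamma^\top\Gamma$, with $\Gamma$ as in Lemma 3.1 and $d=K-1$. Given the data, $\hat Q_\xi$ has the law of $m+\langle\phi,\bar\theta\rangle+\langle\Gamma\phi,\xi'\rangle$, with $\xi'$ standard Gaussian. Define
$$D:=\max_{v\in\mathcal Z}\langle v,\bar\theta\rangle,\qquad \zeta:=\max\Big\{\frac W{\sqrt K},\ \sup_{v\in\operatorname{conv}\mathcal Z}\big|\|\Gamma v\|-\|v\|\big|\Big\}.$$
Then $\mathbb ED=W/\sqrt K$, and $\mathbb E\zeta\le CW/\sqrt K$ by Lemma 3.1.

Fix one action $a_x$ at each state. For every $x$ and every nonempty $A$ with $|A|\le k$,
$$\big|\hat U_x(A)-\langle\phi(x,a_x),\bar\theta\rangle-U_x(A)\big|\le D+25\,\zeta\sqrt{\log k}\,\sqrt{1+\log\big(1+\sqrt{K/\log k}\big)}.$$
Here, the first term accounts for replacing $\langle\phi(x,a),\bar\theta\rangle$ by $\langle\phi(x,a_x),\bar\theta\rangle$. The second uses Lemma 3.2, with points repeated if $|A|<k$, and $\zeta\ge W/\sqrt K$.

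The subtracted inner product does not depend on $A$. Hence the excess regret is at most twice the right-hand side. Taking expectations completes the proof. ∎

## 4 Bounds Against the Epsilon Net Algorithm

In Section 3, the maximum over states lies outside the expectation over $\theta$. We now treat the objective $\mathbb E_\theta\max_x\operatorname{Regret}_{\mathcal A}(x)$ of [2], with a rule that needs no subset optimization. Let $\nu_0$ be the uniform distribution on the sphere
$$\mathcal U:=\Big\{u\in\mathbb R^K:\sum_iu_i=1,\ \|u\|=1\Big\}.$$
For $u\in\mathcal U$, the vector $\theta_u:=\sum_iu_i\theta_i$ is standard Gaussian, and $\sum_iu_iQ_i=Q_{\theta_u}$. Each weight vector therefore yields an environment with the correct law that is already solved.

**Algorithm 2: Recombination**

1. Draw $N$ independent weight vectors from $\nu_0$.
2. For each such $u$ and each state $x$, add the maximizer of $\sum_iu_iQ_i(x,\cdot)$ to $\mathcal A(x)$, breaking ties as in Section 2.

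The recombined environments are strongly dependent, since they span at most $K$ dimensions. They still replace exponentially many independent ones.

**Theorem 4.1.** Let $K\ge3$, $r:=K-2$, $\delta\in(0,1)$ and $b:=\log(2|\mathcal X|/\delta)$. Suppose that $N>b$, that $y\in(0,1)$ satisfies $rI(y)\ge2b$, and that
$$1\le M\le\frac{\delta}{e\sqrt K}\exp\Big\{\frac{yr}2\Big(1-(b/N)^{2/r}\Big)\Big\}.$$
Let $\mathcal A$ be the output of Algorithm 2, and $\mathcal A'$ that of the epsilon net algorithm with $M$ environments. For every Gaussian family, every fixed test environment $\theta$, and every $t\ge0$,
$$\Pr\Big[\max_x\operatorname{Regret}_{\mathcal A}(x)>t\Big]\le\Pr\Big[\max_x\operatorname{Regret}_{\mathcal A'}(x)>t\Big]+\delta.\tag{1}$$
Consequently,
$$\mathbb E\max_x\operatorname{Regret}_{\mathcal A}(x)\le\mathbb E\max_x\operatorname{Regret}_{\mathcal A'}(x)+\delta\,\mathbb E\max_{x,a,a'}\big(Q_\theta(x,a)-Q_\theta(x,a')\big).$$

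Any bound on this objective for the epsilon net algorithm in a Gaussian family thus transfers to Algorithm 2. The theorem rests on the following lemma, proved in Appendix A.2.

**Lemma 4.1 (Recombination Inequality).** Let $K\ge3$ and $r=K-2$. Let $B\subseteq\mathbb R^n$ be a Borel set of Gaussian measure $q>0$, and put $Z:=\nu_0\{u:\theta_u\in B\}$. For every $\beta>0$,
$$\mathbb E\Big[\big(1+\beta(1-Z^{2/r})\big)^{r/2}\Big]\le\big(e\sqrt K/q\big)^{\beta}.$$

*Proof of Theorem 4.1.* Set $z:=b/N$, $\lambda:=1-z^{2/r}$ and $q_0:=e\sqrt K\,e^{-yr\lambda/2}$, so that $Mq_0\le\delta$. If $q\ge q_0$, then
$$\Pr[Z\le z]\le e^{\beta yr\lambda/2}(1+\beta\lambda)^{-r/2}=e^{-rI(y)/2}\le e^{-b},$$
where the first step uses Markov's inequality and Lemma 4.1, and the second sets $1+\beta\lambda=1/y$. Given $Z>z$, all $N$ recombinations miss $B$ with probability at most $e^{-Nz}=e^{-b}$. So $B$ is missed with probability at most $\delta/|\mathcal X|$.

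Fix $\theta$ and $t$. Let $B_x$ be the set of environments whose maximizer at $x$ is within $t$ of optimal for $Q_\theta(x,\cdot)$. Either algorithm has maximal regret at most $t$ exactly when its environments meet every $B_x$.

If every $B_x$ has measure at least $q_0$, the left side of (1) is at most $\delta$ by the union bound. Otherwise, the epsilon net algorithm misses some $B_x$ with probability at least $1-Mq_0$, and the right side of (1) is at least one. This proves (1).

Finally, integrate over $t$ from zero to $\max_{x,a,a'}(Q_\theta(x,a)-Q_\theta(x,a'))$, and then over $\theta$. ∎

### 4.1 The Exact Exponent

Fix $\rho,\mu>0$ and $s\ge0$, and let $K\to\infty$ with
$$N=\lceil e^{\rho K/2}\rceil,\qquad M=\lceil e^{\mu K/2}\rceil,\qquad|\mathcal X|=\lceil e^{sK/2}\rceil.$$
Let $y_s\in(0,1]$ solve $I(y_s)=s$, and define
$$\mu^*:=y_s\,(1-e^{-\rho}).$$

**Theorem 4.2.** The following statements hold with some $c=c(\rho,\mu,s)>0$.

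1. If $\mu<\mu^*$, then for all large $K$, Algorithm 2 satisfies (1) with $\delta=e^{-cK}$ on every Gaussian family.
2. If $\mu>\mu^*$, then for every sequence of statewise rules with $K$ environments and budget $N$, there are centered Gaussian families with $W=O(\sqrt K)$ on which the following holds with probability tending to one. The epsilon net algorithm with $M$ environments has zero regret at every state, while the rule has regret at least $c\sqrt K$ at some state.

For bandits, $s=0$ and every rule is statewise. The threshold is then $\log M\sim\frac K2(1-N^{-2/K})$, in which $N^{-2/K}$ is Shannon's Gaussian distortion-rate function at rate $(\log N)/K$. A large state space multiplies the exponent by $y_s$.

*Proof of Part 1.* Choose $y<y_s$ with $y(1-e^{-\rho})>\mu$, and then $c$ with
$$0<2c<\min\{I(y)-s,\ y(1-e^{-\rho})-\mu\}.$$
For $\delta=e^{-cK}$, we have $2b=(s+2c)K+O(1)$ and $(b/N)^{2/r}\to e^{-\rho}$. The hypotheses of Theorem 4.1 therefore hold for large $K$. ∎

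Part 2 is proved in Section 5.3.

## 5 Examples and Lower Bounds

We give three examples. In each, the family is drawn at random and the rule fails on average, so it fails on some fixed family.

### 5.1 Meta-Bandit with Hidden Variances

**Theorem 5.1.** For all $k\ge2$, $K\ge1$ and every rule with budget $k$, some centered Gaussian bandit family with $W>0$ has
$$\mathbb E\operatorname{Excess}_k(\mathcal A)\ge c\,W\min\big\{1,\sqrt{\log k/K}\big\}.$$

*Proof.* Let $\eta:=\frac12\min\{1,\sqrt{\log k/K}\}$ and $J:=k^6$. Arrange independent centered Gaussian actions in $k$ rows of length $J$. In each row, one uniformly chosen special action has variance $1+\eta$, and the others have variance one. Then $W\le10\sqrt{\log k}$.

Fix row $i$, and let $\mathbb E_0$ refer to the experiment in which that row has no special action. Making $(i,j)$ special changes the law of the data by a likelihood ratio $L_j$ with
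$$\mathbb E_0L_j^2=(1-\eta^2)^{-K/2}\le e^{K\eta^2}\le k.$$
The probability of selecting the special action of this row is
$$\frac1J\sum_j\mathbb E_0\big[L_j\mathbf 1\{(i,j)\in\mathcal A\}\big]\le\frac1J\sqrt{Jk}\,\sqrt k=k^{-2},$$
where the inequality uses Cauchy–Schwarz and the budget. Hence, with probability at least $1/2$, no special action is selected.

Let $w_k\ge c\sqrt{\log k}$ be the expected maximum of $k$ independent standard Gaussians. On this event, the selected set has value at most $w_k$, while the special actions have value $\sqrt{1+\eta}\,w_k$. The excess regret is always nonnegative, so its expectation is at least $c\eta\sqrt{\log k}$. ∎

### 5.2 A Sub-Gaussian Family

The general model of [2] assumes only that
$$\Pr\big[|Q(x,a)-Q(x,a')|>t\big]\le L\exp\Big(-\frac{t^2}{2\|\phi(x,a)-\phi(x,a')\|^2}\Big).\tag{2}$$

**Theorem 5.2.** Let $k\ge2$ and $K\le k/2$. For every rule with any finite budget $N$, there is a linear bandit family satisfying (2) with $L=2$ in which some $k$ actions have zero regret, while the rule has expected regret at least $W/9>0$.

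*Proof.* Among $3N+k$ actions, choose a set $H$ of size $k$ uniformly. Give its actions orthonormal features, and give the others the zero feature. An environment is $\theta=h\phi(a^*)$, where $h:=\sqrt{2\log k}$ and $a^*$ is uniform on $H$.

An increment has absolute value $h$ with probability at most $2/k=2e^{-h^2/2}$, and is otherwise zero. Distinct features are at distance at least one, so (2) holds. The set $H$ has zero regret, and $W\le2\sqrt{2\log(k+1)}\le3h$.

With probability at least $1-K/k\ge1/2$, the test action $a^*$ won none of the solved environments. Given this event and the data, $a^*$ is uniform on the actions that have not won, and there are at least $3N$ of them. The rule therefore misses $a^*$ with probability at least $\frac12\cdot\frac23$, and then incurs regret $h$. ∎

### 5.3 A Family with Decoy Actions

*Proof of Theorem 4.2, Part 2.*

**Construction.** Choose $y>y_s$ so close to $y_s$ that $y(1-e^{-\rho})<\mu$, that $\sigma^2:=ye^{-\rho}<1$, and that $y<1$ if $s>0$. Put $\kappa:=|I(y)-s|>0$. Choose $\alpha_0<\alpha_1<\alpha$ with
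$$\eta:=\alpha_0-y(1-e^{-\rho})>0,\qquad \alpha<\min\{\mu,\ \alpha_0/\sigma^2,\ \alpha_0+\kappa\}.$$
Write $\tau_j:=\sqrt{\alpha_jK}$, $k:=\lceil e^{\alpha K/2}\rceil$ and $J:=\lceil e^{\alpha_0K/(2\sigma^2)}\rceil$. Note that $k=o(J)$.

Every state has actions $1,\dots,J$. Label each pair $(x,a)$ **good** independently with probability $k/J$, and call the other pairs **decoys**. A good pair has value $g_{x,a}$, and a decoy has value $\sigma g_a$. All these $g$'s are independent standard Gaussians, drawn afresh in each environment. There are $e^{O(K)}$ of them, so $W=O(\sqrt K)$.

With probability tending to one, in a given environment,
$$\text{all decoys are at most }\tau_0,\quad\text{and every state has a good action above }\tau_1.\tag{3}$$
Indeed, the two failure probabilities are at most $J\bar\Phi(\tau_0/\sigma)=O(K^{-1/2})$ and $|\mathcal X|\exp(-k\bar\Phi(\tau_1))\to0$.

**The Epsilon Net Algorithm.** With probability tending to one over the labels, each state has at most $2k$ good actions, and (3) has conditional probability at least $1/2$. By symmetry, each good action is then optimal at its state with probability at least $1/(4k)$. All good pairs are collected, except with probability $2k|\mathcal X|e^{-M/(4k)}\to0$. If they are, and the test environment satisfies (3), the regret is zero.

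**A Statewise Rule.** Let $Y_{x,a}\in\mathbb R^K$ list the observed values of a pair. Call the pair **hidden** if $\|Y_{x,a}\|^2\le yK$. At a fixed state, the labels and observations are independent across actions. Given the data at that state, a hidden pair is therefore good with probability at most
$$\frac{2k}J\,\sigma^K\exp\Big\{\frac{yK}2(\sigma^{-2}-1)\Big\}.$$
Multiplying by the budget $N\le2e^{\rho K/2}$ gives
$$\mathbb E\,\#\{\text{selected hidden good actions at }x\}\le4k\exp\Big\{\frac K2\Big(\log y-y+\frac{y-\alpha_0}{\sigma^2}\Big)\Big\}\le4k\,e^{-(I(y)+\eta)K/2},\tag{4}$$
where the first inequality uses $\sigma^2e^\rho=y$, and the second uses $y-\alpha_0=\sigma^2-\eta$ and $\sigma<1$.

**Case $s=0$.** Here $y>1$, so Chernoff's bound shows that a good action fails to be hidden with probability at most $e^{-\kappa K/2}$. By (4), at most $5ke^{-\kappa K/2}$ good actions are selected in expectation. The probability that one of them exceeds $\tau_0$ in the test environment is at most $5ke^{-(\kappa+\alpha_0)K/2}\to0$. By (3), the regret is at least $\tau_1-\tau_0$ with probability tending to one.

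**Case $s>0$.** Here $\kappa=s-I(y)$. Choose $\alpha<\alpha_2<\alpha_3<\alpha+\kappa$. Call a pair a **witness** if it is good and hidden, its test value exceeds $\tau_3$, and all other good actions at its state have test value at most $\tau_2$.

Each state has at most one witness. The states have witnesses independently, each with probability
$$w=k\,\Pr[\chi_K^2\le yK]\,\bar\Phi(\tau_3)\Big(1-\frac kJ\bar\Phi(\tau_2)\Big)^{J-1}.$$
The last factor tends to one, and $\Pr[\chi^2_K\le yK]=e^{-I(y)K/2+o(K)}$ by Cramér's theorem. Thus $|\mathcal X|w=e^{(\kappa+\alpha-\alpha_3)K/2+o(K)}\to\infty$. With probability tending to one, there are at least $|\mathcal X|w/2$ witnesses.

By (4), the expected number of selected witnesses is at most
$$4|\mathcal X|k\,e^{-(I(y)+\eta)K/2}\,\bar\Phi(\tau_3)=o(|\mathcal X|w).$$
By Markov's inequality, some witness is unselected with probability tending to one. Under (3), the regret at its state is at least $\tau_3-\tau_2$. ∎

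**Remark 5.1.** Two questions remain open. We do not know whether the factor $\sqrt{\log(e+K/\log k)}$ in Theorem 3.1 is necessary. We also do not know whether a rule that pools data across exponentially many states can exceed $\mu^*$.

## A Proofs

### A.1 Proof of Lemma 3.2

Write $\ell:=\log k$ and $T:=\operatorname{conv}\{a_i-a_j\}$, and set $\beta:=\sqrt\ell/\zeta$ and $\tau:=W/\ell$.

**Step 1: Interpolation.** With $g$ and $\xi$ independent, let
$$X_i(t):=m_i+\sqrt t\,\langle\Gamma a_i,\xi\rangle+\sqrt{1-t}\,\langle a_i,g\rangle,\qquad F(t):=\frac1\beta\,\mathbb E\log\sum_ie^{\beta X_i(t)}.$$
Since $0\le F(t)-\mathbb E\max_iX_i(t)\le\ell/\beta$, the quantity to be bounded is at most $\ell/\beta+\int_0^1|F'(t)|\,dt$.

Fix $t\in(0,1)$ and define
$$\pi_i:=\frac{e^{\beta X_i(t)}}{\sum_je^{\beta X_j(t)}},\qquad p_i:=\mathbb E\pi_i,\qquad P_{ij}:=\frac{\mathbb E[\pi_i\pi_j]}{p_i},\qquad L:=\beta(\mathrm{Id}-P).$$
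The matrix $P$ is stochastic and reversible with respect to $p$. It acts on vector-valued sequences $f=(f_i)_{i\le k}$, and $L$ is self-adjoint and nonnegative for $\langle f,f'\rangle_p:=\sum_ip_i\langle f_i,f_i'\rangle$. Gaussian integration by parts gives
$$\mathbb E[\pi_ig]=\sqrt{1-t}\;p_i(La)_i,\qquad\mathbb E[\pi_i\xi]=\sqrt t\;p_i\,\Gamma(La)_i.\tag{5}$$
Consequently,
$$F'(t)=\tfrac12\big(\langle\Gamma a,L\Gamma a\rangle_p-\langle a,La\rangle_p\big).\tag{6}$$

**Step 2: Two bounds on $La$.** Let $z_i:=\mathbb E[\pi_ig]/p_i$. By Jensen's inequality and $\pi_i\le1$,
$$e^{\|z_i\|^2}\le\mathbb E\big[\pi_ie^{\langle z_i,g\rangle}\big]/p_i\le e^{\|z_i\|^2/2}/p_i.$$
Hence $\sum_ip_i\|z_i\|^2\le2\sum_ip_i\log(1/p_i)\le2\ell$. Also $\mathbb E\sum_i\pi_i\langle a_i,g\rangle\le W$. By (5),
$$\|La\|_p^2\le\frac{2\ell}{1-t},\qquad\langle a,La\rangle_p\le\frac W{\sqrt{1-t}}.\tag{7}$$

**Step 3: Decomposition into scales.** For $s>0$, the resolvent
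$$R_s:=(\mathrm{Id}+sL)^{-1}=\frac1{1+s\beta}\sum_{j\ge0}\Big(\frac{s\beta}{1+s\beta}\Big)^jP^j$$
is a stochastic matrix. The entries of $(\mathrm{Id}-R_s)a$ therefore lie in $T$. They also lie in $s\beta T$, because $(\mathrm{Id}-R_s)a=sR_sLa$.

Let $v_s:=(\mathrm{Id}-R_s)^2a$. Since $T$ is convex and symmetric, the entries of $v_s$ lie in $2\min\{1,s\beta\}\,T$. With $\zeta_s:=2\zeta\min\{1,s\beta\}$, the hypothesis on $\Gamma$ gives
$$\big|\|\Gamma v_s\|_p^2-\|v_s\|_p^2\big|\le2\zeta_s\|v_s\|_p+\zeta_s^2.\tag{8}$$

For $\lambda\ge0$, the integrals of $(s\lambda/(1+s\lambda))^4$ against $ds/s^2$ and $ds/s^3$ are $\lambda/3$ and $\lambda^2/6$. The spectral theorem then gives
$$\int_0^\infty\|v_s\|_p^2\,\frac{ds}{s^2}=\frac{\langle a,La\rangle_p}3,\qquad\int_0^\infty\|v_s\|_p^2\,\frac{ds}{s^3}=\frac{\|La\|_p^2}6.\tag{9}$$
The same identities hold for $\Gamma a$ and $\Gamma v_s$, since $\Gamma$ commutes with $L$. Combining (6), (8) and (9) with $\int_0^\infty\zeta_s^2s^{-2}ds=8\zeta^2\beta$, we obtain
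$$|F'(t)|\le3\int_0^\infty\zeta_s\|v_s\|_p\,\frac{ds}{s^2}+12\zeta^2\beta.$$

**Step 4: Summing the scales.** Let $\Lambda:=\sqrt{1+\log(1+\beta\tau)}$. Then
$$\int_0^\infty\zeta_s\|v_s\|_p\,\frac{ds}{s^2}\le\Big(\int_0^\infty\|v_s\|_p^2\,\frac{1+s/\tau}{s^3}\,ds\Big)^{1/2}\Big(\int_0^\infty\frac{\zeta_s^2\,ds}{s(1+s/\tau)}\Big)^{1/2}\le\sqrt{\frac{\ell}{1-t}}\cdot2\zeta\Lambda.$$
Here, the first inequality is Cauchy–Schwarz. The first factor is bounded using (7) and (9), and the second by splitting the integral at $s=1/\beta$.

Integrating over $t$, the total error is at most
$$\ell/\beta+12\zeta\sqrt\ell\,\Lambda+12\zeta^2\beta\le25\,\zeta\sqrt\ell\,\Lambda.$$
Since $\beta\tau=W/(\zeta\sqrt\ell)$, this is the claim. ∎

### A.2 Proof of Lemma 4.1

For a distribution $\nu$ on $\mathcal U$, let $D(\nu)$ be its relative entropy with respect to $\nu_0$. Define
$$\lambda(d):=1-(e^2K)^{-1/r}e^{-2d/r},\qquad d\ge0.$$

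**Claim A.1.** If $D(\nu)<\infty$, the largest eigenvalue of $\mathbb E_\nu uu^\top$ is at most $\lambda(D(\nu))$.

*Proof.* Write $u=\mathbf 1/K+\sqrt{1-1/K}\,w$, where $w$ is a unit vector in the $(r+1)$-dimensional space $\mathbf 1^\perp$. Let $\alpha$ be the largest eigenvalue of $\mathbb E_\nu ww^\top$.

Multiply $w$ by an independent $\chi_{r+1}$ variable. The result has relative entropy $D(\nu)$ with respect to the standard Gaussian on $\mathbf 1^\perp$. Its second-moment matrix $S=(r+1)\mathbb E_\nu ww^\top$ has trace $r+1$. Therefore
$$e^{-2D(\nu)}\le\det S\le(r+1)\alpha\Big(\frac{(r+1)(1-\alpha)}r\Big)^r\le eK(1-\alpha)^r,$$
where the first inequality holds because Gaussians maximize entropy for given second moments. The second applies the AM–GM inequality to the other $r$ eigenvalues.

By Cauchy–Schwarz, the largest eigenvalue of $\mathbb E_\nu uu^\top$ is at most $1/K+(1-1/K)\alpha=1-(1-1/K)(1-\alpha)$. The claim follows from $(1-1/K)^r\ge1/e$. ∎

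*Proof of Lemma 4.1.* We prove the inequality for $Z=\int h(\theta_u)\,d\nu_0(u)$ and $q=\mathbb Eh(\theta)$, where $h:\mathbb R^n\to[e^{-\ell},1]$ is smooth with bounded derivatives of every order and $\ell>0$ is arbitrary. Such functions approximate $\mathbf 1_B$ in Gaussian $L^1$. Since each $\theta_u$ is standard Gaussian, the corresponding $Z$ converge in $L^1$, and the lemma follows by bounded convergence.

**Step 1: The potential.** Define
$$f(d):=\frac r{2\beta}\log\big(1+\beta\lambda(d)\big),\qquad y_d:=f'(d)=\frac{1-\lambda(d)}{1+\beta\lambda(d)}\in(0,1).$$
The function $f$ is increasing and strictly concave. Its tangent $T_d(D):=f(d)+y_d(D-d)$ thus lies above $f(D)$, with equality only at $D=d$.

Let $h_t(v):=\mathbb Eh(v+\sqrt{1-t}\,g)$. For $t\in[0,1]$ and $\Theta\in\mathbb R^{n\times K}$, set
$$F_d(t,\Theta):=\min_\nu\Big\{\mathbb E_\nu\log\frac1{h_t(\Theta u)}+T_d(D(\nu))\Big\}=T_d\Big(-\log\int h_t(\Theta u)^{1/y_d}\,d\nu_0\Big).\tag{10}$$
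The equality is the Gibbs variational principle. The minimizing distribution $\nu^d$ has density proportional to $h_t(\Theta u)^{1/y_d}$. The potential is
$$\Psi(t,\Theta):=\exp\Big(\beta\min\Big\{f(\ell),\ \min_{0\le d\le\ell}F_d(t,\Theta)\Big\}\Big).$$

**Step 2: The minimizer controls the entropy.** Fix $(t,\Theta)$ with $\Psi(t,\Theta)<e^{\beta f(\ell)}$. Let $d$ attain the inner minimum, and put $D:=D(\nu^d)$. Since $h_t\le1$, we have $f(D)\le T_d(D)\le F_d<f(\ell)$, so $D<\ell$.

If $D\ne d$, then using $\nu^d$ in (10) gives $F_D\le F_d-T_d(D)+f(D)<F_d$, a contradiction. Hence $D(\nu^d)=d$.

**Step 3: The drift is nonpositive.** Keep this $d$ fixed, and write $y=y_d$, $p=1/y$, $\lambda=\lambda(d)$ and $\nu=\nu^d$. Let $\mathcal L:=\partial_t+\frac12\Delta_\Theta$, and set
$$S:=\int h_t(\Theta u)^p\,d\nu_0,\qquad v(u):=(\nabla\log h_t)(\Theta u),\qquad J:=\mathbb E_\nu\|v(u)\|^2.$$
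Since $\|u\|=1$, we have $\mathcal L[h_t(\Theta u)]=0$. Therefore
$$\frac{\mathcal LS}S=\frac{p(p-1)}2J,\qquad\frac{\|\nabla_\Theta S\|_F^2}{S^2}=p^2\big\|\mathbb E_\nu[v(u)u^\top]\big\|_F^2\le p^2\lambda J.$$
For the inequality, take any matrix $A$ with Frobenius norm one. Then $\mathbb E_\nu\langle v(u),Au\rangle\le\sqrt J\,(\mathbb E_\nu\|Au\|^2)^{1/2}\le\sqrt{J\lambda}$, by Step 2 and Claim A.1.

The function $e^{\beta F_d}$ is a constant multiple of $S^{-\beta y}$. At the point $(t,\Theta)$, this gives
$$\frac{\mathcal Le^{\beta F_d}}{e^{\beta F_d}}\le\frac{\beta yp^2J}2\big[(1+\beta y)\lambda-(1-y)\big]=0,$$
where the equality uses $y(1+\beta\lambda)=1-\lambda$.

**Step 4: Following a Brownian path.** Let $\Theta_t$ be a standard Brownian motion in $\mathbb R^{n\times K}$ started at zero. The functions $\mathcal Le^{\beta F_d}$ are Lipschitz in $(t,\Theta)$, uniformly in $d\in[0,\ell]$, because $h$ is bounded below and has bounded derivatives. Hence, for some $C'$ independent of $t$, $\Theta_t$ and $\varepsilon$,
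$$\mathbb E\big[\Psi(t+\varepsilon,\Theta_{t+\varepsilon})\mid\Theta_t\big]\le\Psi(t,\Theta_t)+C'\varepsilon^{3/2}.$$
This is immediate when $\Psi(t,\Theta_t)=e^{\beta f(\ell)}$. Otherwise, bound $\Psi$ at time $t+\varepsilon$ by $e^{\beta F_d}$, with $d$ the minimizer at time $t$, and apply Itô's formula and Step 3. Summing over a grid and letting $\varepsilon\to0$ gives $\mathbb E\Psi(1,\Theta_1)\le\Psi(0,0)$.

**Step 5: The endpoints.** Identify the columns of $\Theta_1$ with $\theta_1,\dots,\theta_K$. Since $h^{1/y_d}\le h$, (10) gives $F_d(1,\Theta_1)\ge T_d(\log(1/Z))\ge f(\log(1/Z))$. Also $\log(1/Z)\le\ell$. Thus
$$\Psi(1,\Theta_1)\ge e^{\beta f(\log(1/Z))}\ge\big(1+\beta(1-Z^{2/r})\big)^{r/2}.$$
At time zero, taking $d=0$ gives
$$\Psi(0,0)\le q^{-\beta}\big(1+\beta\lambda(0)\big)^{r/2}\le q^{-\beta}e^{\beta r\lambda(0)/2}\le\big(e\sqrt K/q\big)^\beta,$$
where the last inequality uses $r\lambda(0)\le\log(e^2K)$. ∎
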